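# MINIMAX REGRET FOR LOG-OPTIMAL BETTING ON AN ARBITRARY FINITE MENU OF WAGERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A theorem of Ordentlich and Cover gives the least worst-case loss in log wealth over $n$ rounds, relative to the best constant portfolio in hindsight, when every non-negative payoff vector is possible. Here this loss is found up to $o(1)$, as $n\to\infty$, for any fixed market with finitely many bets, no short sales and any prescribed set of possible payoffs. It equals $\frac d2\ln\frac n{2\pi}+\ln\kappa+o(1)$. The integer $d$, assumed positive, is the dimension of the set of undominated portfolios, and $\kappa$ is the cost of a perpetual hedge, given by a convergent recursion. We also find the best constant attainable by universal portfolios of Cover's type, and show that it is strictly worse for a horse race with equal odds and a track take. For tree-structured wagers $d$ is computed by a recursion on the tree, and the loss is at most $2(d+1)\ln((d+1)(n+1))$ for every $n$, however many bets there are.

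KEYWORDS: Log-optimal, universal portfolio, regret, Kelly, track take, exotic bet, optimal design.

## 1. Introduction

Suppose that in each of $n$ rounds a gambler divides available funds among $N$ bets, one of which may be cash. Round $t$ produces a vector $z_t$ listing the value of a unit stake on each bet. A portfolio $x$, used in every round, turns one unit into $\prod_t x\cdot z_t$.

If the distribution of the $z_t$ is known, the natural choice is Kelly's log-optimal portfolio [9]. O'Brian [11] computes it exactly when the bets form a tree, as win, Exacta and Trifecta bets do. Usually, however, the gambler knows which payoffs are possible but not their probabilities. The target is then the portfolio which is log-optimal for the frequencies that actually occur. If $K$ is the set of possible payoff vectors, the cost of not knowing this portfolio in advance is the *minimax regret*

$$R_n=\inf\ \sup_{z_1,\dots,z_n\in K}\ \ln\frac{\max_x\prod_t x\cdot z_t}{\prod_t x_t\cdot z_t}.\tag{1}$$

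The infimum is over strategies, in which $x_t$ depends only on $z_1,\dots,z_{t-1}$.

Cover's *universal portfolios* [3, 4] spread the initial funds over all constant portfolios according to a prior distribution, and achieve regret $O(\ln n)$. Ordentlich and Cover [12] found $R_n$ exactly when $K$ is unrestricted. The worst case is a horse race in which all funds must be bet, and the problem becomes one of universal coding [16]. Then

$$R_n=\frac{N-1}2\ln\frac n{2\pi}+\ln\frac{\pi^{N/2}}{\Gamma(N/2)}+o(1),\tag{2}$$

and suitable priors attain this value [19]. The best portfolio in hindsight has also been priced in the complete binomial and Black–Scholes markets [12, 6].

Actual betting markets differ from these in two ways. They are often incomplete, as with Place bets, so that many probability distributions are consistent with the odds. They also have a track take, so that no distribution makes all the bets fair. Formula (2) is then only an upper bound.

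Here we determine the asymptotics of (1) for every fixed $K$. The undominated portfolios form a union of faces of a polytope. Let $d$ be the largest dimension of these faces, assume $d\ge1$, and call the faces of dimension $d$ *principal*. Theorem 1 states that

$$R_n=\frac d2\ln\frac n{2\pi}+\ln\kappa+o(1).$$

The constant is built in two steps, which correspond to the two differences just mentioned.

First, each principal face carries a Jeffreys measure. Its density at a portfolio is computed from the most informative distribution which makes that portfolio log-optimal. Investing according to this measure gives one fund for each face.

Second, $\kappa$ is the least capital with which a gambler can keep up for ever with the best of these funds. It can be much less than the total cost $\Lambda$ of buying them all. Different funds back different runners, and backing every runner pays the take for a return which cash provides free.

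Theorem 2 shows that the best universal portfolio, even with a prior depending on $n$, has $\Lambda$ in place of $\kappa$. Consider a race with $N$ runners at equal odds, in which a fixed fraction $\rho<1$ of stakes is paid out. As $n\to\infty$ every universal portfolio then loses at least $NH(\rho)-O(\ln N)$ more than necessary, where $H$ is the binary entropy.

Several ingredients have precedents. The view of regret as a hedging cost is in [12, 5]. The Jeffreys integral for a single statistical model is due to Rissanen [14], and the use of extra prior weight near the boundary to Xie, Takeuchi and Barron [19, 17]. For prediction with side information, [10] expresses minimax regret as a supremum over adaptive designs, and [8] gives precise asymptotics for logistic regression. Our lower bound uses sequential design in the manner of Chernoff [2]; see also [13]. Replacing a mixture by a decision which dominates it is the substitution step of Vovk's algorithm [18].

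After proving the two general theorems we specialise to tree-structured wagers, and finish with examples in which $\kappa$ is explicit. In general $\kappa$ is given as a monotone limit. We make no claim that it, or the optimal strategy, can be computed efficiently.

## 2. Formulation of the Minimax Problem

A *market* is a non-empty set $K$ of non-zero vectors in $[0,\infty)^N$. It need not be finite or closed. A point $x$ of the simplex defines the function $X(z)=x\cdot z$ on $K$, and we identify portfolios which define the same function. They then form a polytope $\mathcal P$. For a *history* $\omega=(z_1,\dots,z_n)$ and a finite measure $\mu$ on $\mathcal P$, of total mass $|\mu|$, put

$$W_X(\omega)=\prod_tX(z_t),\qquad W^*=\max_{X\in\mathcal P}W_X,\qquad W_\mu=\int W_X\,d\mu(X).$$

The *cost of covering* a function $f\ge0$ on $K$ is

$$C(f)=\inf\{a\ge0:\ aX\ge f\text{ for some }X\in\mathcal P\}.$$

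This is monotone, subadditive and positively homogeneous in $f$. Since $\mathcal P$ is compact, the infimum is attained when finite, and

$$C(\liminf f_n)\le\liminf C(f_n).\tag{3}$$

If $f$ is a function of histories, write $Cf(\omega)$ for the cost of covering $z\mapsto f(\omega,z)$. By backward induction, $C^kf(\omega)$ is the least capital needed after $\omega$ to be sure of holding at least $f$ after $k$ more rounds. In particular

$$e^{R_n}=C^nW^*(\emptyset).$$

The function $W_\mu(\omega,\cdot)$ is $W_\mu(\omega)$ times an element of $\mathcal P$, so

$$CW_\mu\le W_\mu.\tag{4}$$

When $|\mu|=1$, the strategy with wealth $W_\mu$ is the universal portfolio with prior $\mu$.

For a finitely supported measure $q\ge0$ on $K$, write $q(f)=\sum_zq(z)f(z)$. Call $q$ a *pricing measure* if $q(X)\le1$ for all $X\in\mathcal P$. Then

$$q(f)\le C(f).\tag{5}$$

When $K$ is finite, linear programming duality gives $C(f)=\max_qq(f)$.

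We say that $q$ is *fair* for $X$ if $q(X)=1$, and *spanning* if its support has the same linear span as $K$. A pricing measure which is fair at a relative interior point of a face is fair on the whole face. If $X$ attains $W^*(\omega)$, the Kuhn-Tucker conditions say that

$$q=\frac1n\sum_{t=1}^n\frac{\delta_{z_t}}{X(z_t)}\tag{6}$$

is a pricing measure, fair for $X$.

A portfolio $X$ is *efficient* if no other $Y\in\mathcal P$ satisfies $Y\ge X$. Fix a finite set $B\subseteq K$ with the same span as $K$, taking $B=K$ if $K$ is finite. Maximising $\sum_{z\in B}Y(z)$ over $Y\ge X$ shows that every $X$ is dominated by an efficient portfolio. Hence $W^*(\omega)$ is always attained by one.

**Proposition 1.** *A portfolio is efficient if and only if some spanning pricing measure is fair for it. The support of this measure can be taken to contain $B$.*

*Proof.* Suppose $q$ is spanning and fair for $X$. If $Y\ge X$, then $q(Y)\le1$ forces $Y=X$ on the support of $q$, and hence on $K$.

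Conversely let $X$ be efficient, with weights $x$. Let $\mathcal K$ be the convex cone generated by $K$, and put

$$\Pi=\{y\in\mathbb R^N:\ y_i\le1\text{ for all }i,\quad y_i=1\text{ if }x_i>0\}.$$

Suppose $\Pi$ misses the relative interior of $\mathcal K$. Since $\Pi$ is polyhedral, the two sets are separated by a hyperplane not containing $\mathcal K$ [15, Theorem 20.2]. Thus $h\cdot y\le b\le h\cdot z$ for $y\in\Pi$ and $z\in\mathcal K$, with $h\cdot z\ne b$ for some $z\in\mathcal K$.

It follows that $h\cdot z\ge0$ on $K$, that $h_i\ge0$ when $x_i=0$, and that $\sum_ih_i\le b\le0$. Add the same non-negative constant to every $h_i$ to obtain $h'$ with sum zero. Then $h'\cdot z\ge0$ on $K$. The inequality is strict everywhere if the constant is positive. Otherwise $b=0$, and it is strict somewhere. For small $\varepsilon>0$ the portfolio $x+\varepsilon h'$ contradicts efficiency.

Hence some $y\in\Pi$ lies in the relative interior of $\mathcal K$. Then $y-\varepsilon\sum_{z\in B}z\in\mathcal K$ for small $\varepsilon>0$. So $y=\sum_zq(z)z$, where $q$ has finite support containing $B$, and this $q$ is the required measure. $\square$

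The efficient portfolios therefore form a union of faces of $\mathcal P$. Let $d$ be the greatest dimension of such a face, and call those of dimension $d$ *principal*. We assume throughout that $d\ge1$, and write

$$a_n=\Bigl(\frac n{2\pi}\Bigr)^{d/2}.$$

For each principal face $F$ fix a spanning pricing measure $q_F$ which is fair on $F$.

## 3. Construction of the Constant

Let $F$ be a principal face, with relative interior $F^\circ$. Choose affine coordinates $X=X^0+u\cdot h$ on $F$, where $u\in\mathbb R^d$ and $h=(h_1,\dots,h_d)$ is a vector of linearly independent functions on $K$. A pricing measure $q$ which is fair on $F$ has $q(h)=0$, and for each $X\in F$ the product $qX$ is a probability distribution. The Fisher information of this family at $X\in F^\circ$ is the matrix

$$I_q(X)=\sum_zq(z)\frac{h(z)h(z)^T}{X(z)}.$$

Terms with $X(z)=0$ are omitted; for them $h(z)=0$ also. Define

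$$D(X)=\sup_q\det I_q(X),\qquad dJ=\sqrt{D(X)}\,du,\tag{7}$$

where the supremum is over pricing measures fair on $F$. The measure $J$ does not depend on the choice of coordinates.

**Proposition 2.** *Let $q$ range over the pricing measures fair on $F$.*

(a) *On a compact set $G\subset F^\circ$ the matrices $I_q(X)$ are uniformly bounded. Given $0<\eta<1$ there is $\tau>0$ such that, for $X\in G$ and $|y|\le\tau$, the portfolio $Y=X+y\cdot h$ lies in $F^\circ$ and satisfies*
$$|Y-X|\le\eta X,\qquad (1+\eta)^{-1}I_q(X)\le I_q(Y)\le(1-\eta)^{-1}I_q(X).$$

(b) *$I_q(X)$ is positive definite if $q$ is spanning. The function $D$ is positive and continuous on $F^\circ$.*

(c) *$J(F)$ is finite.*

(d) *Given $0<\varepsilon<1$, there are finitely many disjoint closed cubes $G_j\subset F^\circ$ and spanning measures $q_j$ such that $J(F\setminus\bigcup_jG_j)<\varepsilon$ and $\det I_{q_j}\ge(1-\varepsilon)^2D$ on $G_j$.*

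*Proof.* There is a constant $A$ such that $X\pm h_i/A\in F$ for all $X\in G$ and all $i$. Portfolios are non-negative functions, so $|h_i|\le AX$ on $K$. Since $q(X)=1$, the entries of $I_q(X)$ are at most $A^2$ in absolute value. The rest of (a) follows from the same inequality.

If $y^TI_q(X)y=0$ then $y\cdot h$ vanishes on the support of $q$. For spanning $q$ this forces $y=0$. Continuity of $D$ follows from (a), which gives (b).

For (c), cover $F$ by finitely many $d$-simplices contained in it. In one of them write $X=\sum_{i=0}^dx_iY_i$ in barycentric coordinates. The Cauchy–Schwarz inequality gives

$$\frac{(\sum_iy_iY_i)^2}{X}\le\sum_i\frac{y_i^2Y_i}{x_i}.$$

Applying $q$ shows that $I_q(X)$ is at most the form $\sum_iy_i^2/x_i$ on the hyperplane $\sum_iy_i=0$. In the coordinates $x_1,\dots,x_d$ this gives

$$D(X)\le(x_0x_1\cdots x_d)^{-1},\tag{8}$$

and the square root of the right side is integrable.

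For (d), take a compact $G\subset F^\circ$ with $J(F\setminus G)<\varepsilon/2$, and cover it by cubes of a fine grid. In each cube choose a point of $G$ and a measure nearly attaining (7) there. Mix in a small proportion of $q_F$ to make the measure spanning, and apply (a). Finally shrink the cubes slightly to make them disjoint. $\square$

Each principal face now defines a *fund*. The wealth of this fund, and that of the best fund, are

$$W_F=\int_FW_X\,dJ(X),\qquad M=\max_FW_F.$$

Since $q_F$ is fair on $F$, inequality (5) gives $CM\ge W_F$ for every $F$. Hence $CM\ge M$, and $C^kM$ increases with $k$. By (4) it is bounded by $\sum_FW_F$. We can therefore define

$$\kappa=\lim_{k\to\infty}C^kM(\emptyset),\qquad \Lambda=\sum_FJ(F),\tag{9}$$

and these satisfy $0<\max_FJ(F)\le\kappa\le\Lambda$.

## 4. Solution of the Minimax Problem

We first show that $a_n$ times the best fund, together with a small reserve, matches the best constant portfolio on every history.

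**Proposition 3.** *There is a finite measure $\nu$ on $\mathcal P$ such that, for each $\varepsilon>0$ and all sufficiently large $n$,*

$$W^*\le a_n\bigl((1+\varepsilon)M+\varepsilon W_\nu\bigr)\quad\text{on }K^n.$$

*Proof.* Cover each efficient face by finitely many simplices contained in it. Give each simplex the Dirichlet distribution with all parameters $1/4$, and let $\nu$ be the sum of these distributions.

Fix a history. Then $W^*$ is attained at a point $\hat X$ of one of the simplices, say of dimension $m$, with barycentric coordinates $\hat x$. On this simplex $W_X$ is a homogeneous polynomial of degree $n$ in $x$ with non-negative coefficients. Write $E$ for Dirichlet expectation. If $E(x^k)\ge\theta\hat x^k$ for every monomial $x^k$ of degree $n$, it follows that $W_\nu\ge\theta W^*$.

By Stirling's formula, for fixed $a>0$ the number $\Gamma(j+a)$ is within constant factors of $j^je^{-j}(j+1)^{a-1/2}$ for all integers $j\ge0$. Hence, for a constant $b>0$,

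$$E(x^k)\ge b\,n^{-m/2}\prod_{i=0}^m\Bigl(\frac{k_i}n\Bigr)^{k_i}\ \prod_{i=0}^m\Bigl(\frac{n+1}{k_i+1}\Bigr)^{1/4}.\tag{10}$$

The first product is at least $\hat x^k$, and each factor of the second is at least one. If $m<d$ this already gives $W^*\le\varepsilon a_nW_\nu$ for large $n$.

Next suppose that $m=d$ and $\hat x_j<\delta$ for some $j$. If $k_j\le2\delta n$, the second product is at least $(3\delta)^{-1/4}$ for large $n$. If $k_j>2\delta n$, Pinsker's inequality shows that the first product is at least $e^{2n\delta^2}\hat x^k$. So for large $n$ we may take $\theta=b\,n^{-d/2}(3\delta)^{-1/4}$. Fix $\delta$ small enough that this again gives $W^*\le\varepsilon a_nW_\nu$.

In the remaining case $\hat X$ lies in a fixed compact subset $G$ of $F^\circ$, for some principal face $F$. The measure $q$ of (6) is then fair on $F$, so

$$\sum_t\frac{h(z_t)}{\hat X(z_t)}=0,\qquad \sum_t\frac{h(z_t)h(z_t)^T}{\hat X(z_t)^2}=nI_q(\hat X).$$

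For small $\eta$ and $|s|\le\eta$ we have $\ln(1+s)\ge s-(1+\eta)s^2/2$. Take $\tau$ from Proposition 2(a) and put $Q=(1+\eta)I_q(\hat X)+\eta\,\mathrm{Id}$. Integrating over the portfolios $\hat X+y\cdot h$ gives

$$W_F\ge(1+\eta)^{-d/2}\sqrt{D(\hat X)}\ W^*\int_{|y|\le\tau}e^{-ny^TQy/2}\,dy.$$

Since $Q\ge\eta\,\mathrm{Id}$, the integral equals $(1-o(1))/(a_n\sqrt{\det Q})$, uniformly in the history. The matrices $I_q$ are bounded on $G$, so $\det Q\le D(\hat X)+O(\eta)$. Also $D$ is bounded away from zero on $G$. Choosing $\eta$ small, and then $n$ large, gives $W^*\le(1+\varepsilon)a_nW_F$. $\square$

For the lower bound we need a weighted version of Rissanen's estimate [14]. Write $q^n$ for the product measure.

**Proposition 4.** *Let $q$ be a spanning pricing measure, fair on a principal face $F$. Let $G\subset F^\circ$ be a closed cube and $g\ge0$ a continuous function on $G$. Let $T_n\subseteq K^n$ be such that, for each $X\in G$, a history drawn independently from $qX$ almost surely lies in $T_n$ for all large $n$. Then*

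$$\liminf_{n\to\infty}\ a_n^{-1}\,q^n\Bigl(1_{T_n}\max_{X\in G}g(X)W_X\Bigr)\ \ge\ \int_Gg\sqrt{\det I_q}\,du.$$

*Proof.* Put

$$\Theta_n=1_{T_n}\,\frac{\max_{Y\in G}g(Y)W_Y}{\int_Gg(Y)W_Y\,du},$$

with $\Theta_n=0$ if the denominator vanishes. Let $E_X$ denote expectation for independent draws from $qX$. Since $q^n(\Theta_nW_X)=E_X\Theta_n$,

$$q^n\Bigl(1_{T_n}\max_Gg\,W\Bigr)\ge\int_Gg(X)\,E_X\Theta_n\,du.$$

Fix $X$ in the interior of $G$ with $g(X)>0$. The distribution $qX$ has finite support, on which every $Y\in G$ is positive. Almost surely, $n^{-1}\ln W_Y$ converges uniformly on $G$, with all its derivatives, to $\sum_zq(z)X(z)\ln Y(z)$. This limit is strictly concave in $Y$. At $X$ it has gradient $q(h)=0$ and Hessian $-I_q(X)$.

The maximiser of $W_Y$ on $G$ therefore tends to $X$, and Laplace's method gives

$$\int_Gg(Y)W_Y\,du\ \sim\ \frac{g(X)\max_GW_Y}{a_n\sqrt{\det I_q(X)}}.$$

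Hence $\liminf\Theta_n/a_n\ge\sqrt{\det I_q(X)}$ almost surely. Fatou's lemma completes the proof. $\square$

**Theorem 1.** *For every fixed market with $d\ge1$,*

$$R_n=\frac d2\ln\frac n{2\pi}+\ln\kappa+o(1)\qquad(n\to\infty).$$

*For each $\varepsilon>0$ there is a single strategy, independent of $n$, whose worst-case regret is at most $R_n+\varepsilon$ for all sufficiently large $n$.*

*Proof.* Let $\Phi=\lim_kC^kM$, regarded as a function of histories. Then $\Phi\ge M$ and $\Phi(\emptyset)=\kappa$, and (3) gives $C\Phi\le\Phi$. A gambler who starts with $\kappa$, and in each round covers the next value of $\Phi$, therefore always holds at least $M$.

Invest $(1+\varepsilon)\kappa$ in this way, and $\varepsilon|\nu|$ in the universal portfolio with prior $\nu/|\nu|$. By Proposition 3, the regret of the combined strategy is at most

$$\ln a_n+\ln\bigl((1+\varepsilon)\kappa+\varepsilon|\nu|\bigr)$$

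for all large $n$. Both assertions will follow once we have the matching lower bound.

Fix a history $\omega$ of length $k$ and a principal face $F$. We claim that

$$\liminf_{n\to\infty}\ a_n^{-1}\,C^{n-k}W^*(\omega)\ge W_F(\omega).\tag{11}$$

The idea is to use $q_F$ for long enough to locate the best portfolio roughly, and then change to the most informative measure for that location.

Take cubes $G_j$ and measures $q_j$ as in Proposition 2(d). The map $X\mapsto q_FX$ is continuous and injective, so it sends the cubes to disjoint compact sets of distributions on a finite set. Apply Chebyshev's inequality to empirical frequencies. For some $m$ we obtain disjoint sets $E_j$ of histories of length $m$, with entries in the support of $q_F$, such that

$$\sum_{\omega'\in E_j}q_F^m(\omega')W_X(\omega')\ge1-\varepsilon\quad\text{for all }X\in G_j.$$

Now apply (5) in each round after $\omega$. Use $q_F$ for the first $m$ of these rounds, and $q_j$ thereafter if their history lies in $E_j$. This gives

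$$C^{n-k}W^*(\omega)\ge\sum_j\sum_{\omega'\in E_j}q_F^m(\omega')\ q_j^{\,n-k-m}\Bigl(\max_{X\in G_j}W_X(\omega)W_X(\omega')W_X\Bigr).$$

Apply Proposition 4 to each of the finitely many terms, with $g(X)=W_X(\omega)W_X(\omega')$ and $T_n=K^n$. Since $a_{n-k-m}\sim a_n$, the left side of (11) is at least

$$(1-\varepsilon)^2\sum_j\int_{G_j}W_X(\omega)\,dJ(X).$$

Letting $\varepsilon\to0$ proves (11).

Since $F$ was arbitrary, $W_F$ can be replaced by $M$ in (11). Applying (3) $k$ times yields

$$\liminf_{n\to\infty}\ a_n^{-1}e^{R_n}\ge C^kM(\emptyset),$$

and the right side tends to $\kappa$ as $k\to\infty$. $\square$

## 5. Optimality Properties of Universal Portfolios

Let $R_n^{\mathrm{univ}}$ be the value of (1) when the infimum is restricted to universal portfolios. The prior is arbitrary, and may depend on both $K$ and $n$.

**Theorem 2.** *For every fixed market with $d\ge1$,*

$$R_n^{\mathrm{univ}}=\frac d2\ln\frac n{2\pi}+\ln\Lambda+o(1).$$

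*Thus $R_n^{\mathrm{univ}}-R_n\to\ln(\Lambda/\kappa)$. The limit is zero if there is only one principal face. It is positive if $K$ is finite and no pricing measure is fair on all the principal faces.*

*Proof.* The exponential of $R_n^{\mathrm{univ}}$ is the infimum of $|\mu|$ over measures with $W_\mu\ge W^*$ on $K^n$. The upper bound follows from Proposition 3, since $M\le\sum_FW_F$.

For the lower bound let $\mu_n$ be such measures. We may assume that $|\mu_n|=O(a_n)$. Take cubes $G_j$ and measures $q_j$ from Proposition 2(d) in all the principal faces. The cubes are disjoint and compact, so they have disjoint open neighbourhoods $O_j$ in $\mathcal P$.

Fix $j$ and $X\in G_j$. For $Y\in\mathcal P$, Jensen's inequality gives

$$\sum_{z:\,X(z)>0}q_j(z)X(z)\ln\frac{Y(z)}{X(z)}\le\ln q_j(Y)\le0.$$

Equality throughout requires $Y=X$ on the support of $q_j$, and hence $Y=X$. Now draw outcomes independently from $q_jX$. By compactness and upper semicontinuity, $\sup_{Y\notin O_j}W_Y/W_X$ almost surely decays exponentially.

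Proposition 4 therefore applies, with $g=1$, to

$$T_n=\{\omega:\ W_Y(\omega)\le n^{-d}W^*(\omega)\text{ for all }Y\notin O_j\}.$$

On $T_n$ we have

$$(1-n^{-d}|\mu_n|)\,W^*\le\int_{O_j}W_Y\,d\mu_n(Y).$$

Sum this against $q_j^n$, using $q_j^n(W_Y)\le1$ and $n^{-d}|\mu_n|\to0$. The result is

$$\liminf\mu_n(O_j)/a_n\ge(1-\varepsilon)J(G_j).$$

Adding over $j$ and letting $\varepsilon\to0$ gives $\liminf|\mu_n|/a_n\ge\Lambda$.

If there is one principal face, then $\kappa=\Lambda$ by the bounds following (9). In general let $\bar X=\sum_F\int_FX\,dJ$. From $M\le\sum_FW_F$ and (4) we get $\kappa\le C(\bar X)$. If $K$ is finite then $C(\bar X)=q(\bar X)$ for some pricing measure $q$. This is less than $\Lambda$ unless $q$ is fair on every principal face. $\square$

## 6. Tree-Structured Wagers

We now take the setting of [11]. The outcomes are the leaves of a finite rooted tree with root $0$, and $\alpha<\beta$ means that $\beta$ is a strict descendant of $\alpha$. The bet at $\alpha$ returns $T_\alpha$ on the set $U_\alpha$ of leaves at or below $\alpha$, and zero elsewhere. Its *price* is $c_\alpha=T_\alpha^{-1}$, which is infinite if the bet is unavailable. We assume that every leaf is covered by some available bet.

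The pricing measures are those with $q(U_\alpha)\le c_\alpha$ for all $\alpha$. We call $\alpha$ *tight* if equality holds.

A *cut* below $\alpha$ is a set of strict descendants whose events partition $U_\alpha$. The least total price $L_\alpha$ of such a cut is the quantity $F_\alpha(0)$ of [11]. It is infinite at a leaf, and elsewhere

$$L_\alpha=\sum_{\beta\text{ child of }\alpha}\min(L_\beta,c_\beta).$$

Call $\alpha$ *essential* if $c_\alpha<L_\alpha$. A finite $L_\alpha$ is attained by a cut of essential bets, so the constraints at essential vertices imply all the others. A non-empty set $S$ of essential bets is *admissible* if some strictly positive pricing measure is tight on $S$.

**Proposition 5.** *The efficient faces are simplices, and their vertex sets are exactly the admissible sets. Let $S$ be the vertex set of a principal face $F$. For $\alpha\in S$ let $r_\alpha$ be $c_\alpha$ minus the total price of the nearest descendants of $\alpha$ in $S$. Then $r_\alpha>0$ and*

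$$J(F)=\frac{\pi^{(d+1)/2}}{\Gamma(\frac{d+1}2)}\ \Pr\Bigl(\frac{\xi_\alpha^2}{r_\alpha}\le\frac{\xi_\beta^2}{r_\beta}\ \text{ for all }\alpha<\beta\text{ in }S\Bigr),$$

*where the $\xi_\alpha$ are independent standard normal variables.*

*Proof.* By Proposition 1, the efficient faces are the faces of the convex hull of the tight bets, taken over strictly positive pricing measures $q$. Suppose a tight bet $\alpha$ is not essential. Then $c_\alpha=q(U_\alpha)\le L_\alpha\le c_\alpha$, so a cheapest essential cut is also tight. The bet $\alpha$ is a convex combination of the bets in this cut, and may be omitted.

For $\alpha$ in an admissible set $S$, let $B_\alpha$ consist of the leaves of $U_\alpha$ not covered by its strict descendants in $S$. This set is non-empty, since otherwise $c_\alpha$ would be the price of a cut. Hence the bets in $S$ are linearly independent, which proves the first assertion.

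Every measure fair on $F$ gives $B_\alpha$ the mass $r_\alpha$, which is therefore positive. A portfolio in $F$ has a constant value $X_\alpha$ on each $B_\alpha$ and vanishes elsewhere. Put $p_\alpha=r_\alpha X_\alpha$. Then $F$ is the set of probability vectors $p$ for which $p_\alpha/r_\alpha$ increases down the tree.

In these coordinates $I_q$ is the form $\sum_\alpha y_\alpha^2/p_\alpha$, whatever the choice of $q$. Thus $dJ=\prod_\alpha p_\alpha^{-1/2}dp$. This is the stated multiple of the Dirichlet distribution with parameters $1/2$, which is the distribution of $(\xi_\alpha^2)$ normalised to have sum one. $\square$

The exponent $d$ can be found without listing the faces. For integers $k\ge0$ define $s_\alpha(k)$ and $m_\alpha(k)$ from the leaves upwards. At a leaf, $s_\alpha(0)=0$ and $s_\alpha(k)=\infty$ for $k>0$. Elsewhere

$$s_\alpha(k)=\min\Bigl\{\sum_\beta m_\beta(k_\beta):\ \sum_\beta k_\beta=k\Bigr\},$$

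where $\beta$ runs over the children of $\alpha$. If $\alpha$ is not essential put $m_\alpha=s_\alpha$. If it is essential put

$$m_\alpha(k)=\begin{cases}s_\alpha(k)&\text{if }s_\alpha(k)<c_\alpha,\\ c_\alpha&\text{if }s_\alpha(k-1)<c_\alpha\le s_\alpha(k),\\ \infty&\text{otherwise.}\end{cases}$$

**Proposition 6.** *The number $d+1$ is the largest $k$ for which $m_0(k)$ is finite.*

*Proof.* Consider strictly positive measures on $U_\alpha$ which obey the constraints at and below $\alpha$, and have at least $k$ tight essential bets there. We show by induction that $m_\alpha(k)$ is the infimum of their masses. By the induction hypothesis, $s_\alpha(k)$ has the same meaning with the vertex $\alpha$ ignored. This settles the case where $\alpha$ is not essential.

Let $\alpha$ be essential. Suppose a measure obeys the constraints strictly below $\alpha$ and has mass at most $c_\alpha$. Some leaf lies in no tight bet strictly below $\alpha$, since otherwise the mass would be the price of a cut.

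Lowering the mass of that leaf leaves the tight bets below $\alpha$ unchanged. So $k$ such bets are possible exactly when $s_\alpha(k)<c_\alpha$. We can instead raise such leaves one after another, each until a new bet becomes tight, and stop when the total is $c_\alpha$. This makes $\alpha$ tight as well. These two observations give the three cases of the recursion. $\square$

The error term in Theorem 1 depends on the market. For trees there is also a bound which depends only on $d$ and $n$.

**Theorem 3.** *For every tree-structured market and every $n$,*

$$R_n\le2(d+1)\ln\bigl((d+1)(n+1)\bigr).$$

*Proof.* We first show that $f=\max_{X\in\mathcal P}X$ satisfies $C(f)\le d+1$. We have $C(f)=q(f)$ for some vertex $q$ of the polytope of pricing measures. If $q$ has $s$ atoms, there are $s$ tight bets which are linearly independent on its support. Each convex combination of them is dominated by an efficient portfolio, which must agree with it on the support. Hence $s-1\le d$. Each atom contributes at most one to $q(f)$, so there is a portfolio $Y$ with $(d+1)Y\ge f$.

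Call a bet *useful* if it belongs to an admissible set. We next show that at most $d+1$ useful bets contain any given leaf. Let $\alpha$ be useful and let $\gamma<\alpha$ be essential. A strictly positive pricing measure tight at $\alpha$ shows that $c_\alpha\le c_\gamma$. This rules out $U_\alpha=U_\gamma$, which would give $c_\gamma<L_\gamma\le c_\alpha$. Strict positivity then gives $c_\alpha<c_\gamma$.

Start with a very small mass on every leaf. Make the useful bets containing the given leaf tight in turn, from the bottom up, by the raising procedure in Proposition 6. The strict inequalities ensure that no constraint at an ancestor is violated. So these bets form an admissible set, and number at most $d+1$.

Now define a *plan* to be a list of $d+1$ entries. Each entry is either blank or a pair $(t,i)$ with $1\le t\le n$ and $1\le i\le d+1$. After round $t$, the pair names the $i$th useful bet containing the outcome of that round, if there is one.

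A plan and a point $x$ of the $d$-simplex determine a strategy. In rounds mentioned in the plan, hold $Y$. In other rounds stake $x_j$ on the bet named by entry $j$, or on some fixed bet if none has yet been named.

On any history, $W^*$ is attained using at most $d+1$ useful bets. Choose the plan which records the first win of each of them, with a blank if it never wins, and choose $x$ to be their weights. This strategy has wealth at least $(d+1)^{-(d+1)}W^*$.

For a fixed plan, wealth is a homogeneous polynomial in $x$ of some degree $l\le n$, with non-negative coefficients. The uniform average of each monomial is at least $\binom{l+d}d^{-1}\ge(n+1)^{-d}$ times its maximum, as in [4]. There are $(n(d+1)+1)^{d+1}$ plans. Dividing the initial funds uniformly over plans and over $x$ gives

$$e^{R_n}\le(d+1)^{d+1}(n+1)^d\bigl(n(d+1)+1\bigr)^{d+1},$$

which implies the result. $\square$

We do not know whether a bound of order $d\ln(dn)$ holds for every market.

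## 7. Examples

We begin with three markets having a single principal face, so that $\kappa$ is an integral. We then turn to Kelly's race with a take, where $\kappa$ and $\Lambda$ differ.

7.1. **Unrestricted payoffs.** Here $\mathcal P$ is the whole simplex, and every portfolio is efficient. The measure giving unit mass to each coordinate vector attains equality in (8). Hence $d=N-1$ and $\kappa=\pi^{N/2}/\Gamma(N/2)$, which recovers (2).

7.2. **Place bets.** Take four runners, with a bet on each which returns $2$ if it finishes in the first two. These bets do not form a tree. The six possible pairs of placed runners fall into three complementary couples, and a portfolio returns $1\pm u_j$ on the two members of couple $j$. The vector $u$ ranges over the tetrahedron $\Delta$ whose vertices are the points $(\pm1,\pm1,\pm1)$ with product $1$.

A measure is fair on $\Delta$ when it gives mass $b_j/2$ to both members of couple $j$, where $\sum_jb_j=1$. Then $I_q$ is diagonal with entries $b_j/(1-u_j^2)$. Its determinant is greatest at $b_j=1/3$, so $d=3$ and

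$$\kappa=3^{-3/2}\int_\Delta\frac{du}{\sqrt{(1-u_1^2)(1-u_2^2)(1-u_3^2)}}.$$

7.3. **Exp-concave losses.** Suppose that in each round a player chooses a point of a fixed polytope $\Delta$ of dimension $d\ge1$. The player then suffers an adversarial loss $\ell_t$, subject only to the condition that $e^{-\ell_t}$ is positive, concave and continuously differentiable on $\Delta$. Regret $O(d\ln n)$ is achieved in [7].

Replacing $e^{-\ell_t}$ by its tangent plane at the chosen point leaves the player's loss unchanged, and can only help the comparison point. So the minimax regret is that of the market of positive affine functions on $\Delta$, with one bet for each vertex. In this market $\mathcal P$ is $\Delta$, and every point is efficient. Theorem 1 gives the value $\frac d2\ln\frac n{2\pi}+\ln J(\Delta)+o(1)$.

7.4. **Win bets with a track take.** Now let $N$ be the number of runners. Cash returns $1$, and the win bets have prices $c_i$ with $\min_ic_i<1<\sum_ic_i$. A set of runners can be tight for a strictly positive pricing measure exactly when its total price is less than one, and cash can then be made tight too. So $d$ is the largest number of runners whose prices sum to less than one.

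Suppose all the prices equal $c$. Then $dc<1\le(d+1)c$, and we put $r=1-dc$.

**Proposition 7.** *In a race with cash and $N$ runners of price $c$, where $c<1<Nc$, the regret $R_n$ is for every $n$ the same as with only $d+1$ runners of price $c$. Moreover $\kappa<\Lambda$ and*

$$\frac\Lambda\kappa\ge\frac1{d+1}\binom Nd.$$

*Proof.* The quantity $W^*$ depends only on the vector $v$ of numbers of wins. It is symmetric, and it is convex because it is a supremum of exponentials. It is therefore Schur-convex, that is, increasing with respect to majorisation.

Let $f\ge0$ be any Schur-convex function of the counts, and arrange $v$ in decreasing order. Then $f(v+e_i)$ decreases with $i$. The pricing measures are given by $0\le q_i\le c$ and $\sum_iq_i\le1$, so

$$Cf(v)=c\sum_{i=1}^df(v+e_i)+r\,f(v+e_{d+1}).\tag{12}$$

This is again Schur-convex, by the following fact from [1]: if $v$ majorises $w$ and both are decreasing integer vectors, then $v+e_i$ majorises $w+e_i$. To see this, note that a failure would require some $s<i$ at which $v$ and $w$ have equal partial sums, with $w_s=\dots=w_i$ and $v_s>v_i$. Equality of the sums gives $v_s\le w_s$. The $i$th partial sum of $v$ would then be less than that of $w$, which is impossible.

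Thus $C^nW^*(\emptyset)$ is computed by iterating (12). This involves only vectors with at most $d+1$ non-zero entries. The value of $W^*$ at such a vector does not depend on $N$, since there is no gain from backing a runner which never wins. This proves the first assertion.

There are $\binom Nd$ principal faces. By Proposition 5 they have a common mass $j$ which does not depend on $N$, so $\Lambda=\binom Ndj$. In the race with $d+1$ runners the total mass is $(d+1)j$. This remains true when $r=c$, in which case the $d+1$ regions join to form a single face. The two races have the same $\kappa$ by Theorem 1, so $\kappa\le(d+1)j$.

Finally $Nc>1$ prevents any pricing measure from being fair on all principal faces, so $\kappa<\Lambda$ by Theorem 2. $\square$

With a fixed payout fraction $0<\rho<1$ we have $c=1/(\rho N)$ and $d=\lceil\rho N\rceil-1$. Stirling's formula gives

$$\lim_{n\to\infty}\bigl(R_n^{\mathrm{univ}}-R_n\bigr)\ge NH(\rho)-O(\ln N),$$

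where $H(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$. For a take of twenty percent, $H(\rho)$ is approximately $0.50$. If instead $c$ is fixed and $N$ grows, the limit is unbounded although $R_n$ does not change.

7.5. **An exact constant.** We conclude with the case $1/2<c<1$, where $d=1$ and $r=1-c$. By Proposition 7 we may assume that there are two runners.

A portfolio on the first principal face returns $p/c$ if runner 1 wins and $(1-p)/r$ otherwise, where $c\le p\le1$. On this face $dJ=dp/\sqrt{p(1-p)}$. The second face is its mirror image, and the better fund is the one backing the runner with more wins.

The function $M$ is symmetric and convex in the counts, so (12) applies. Hence $C^kM(\emptyset)$ is the expectation of $M$ when the leader wins each round with probability $c$, and each runner has probability $1/2$ at a tie.

Weight these probabilities by the returns of portfolio $p$. The lead of runner 1 becomes a random walk with the following transition probabilities.

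| Lead | Up | Down |
|---|---|---|
| positive | $p$ | $1-p$ |
| zero | $p/(2c)$ | $(1-p)/(2r)$ |
| negative | $rp/c$ | $c(1-p)/r$ |

For $c<p<1$ the last two rows sum to less than one, and the deficit is the probability that the walk is killed. Almost surely the walk is either killed or eventually stays positive. Let $\sigma(p)$ be the probability of the second event. By symmetry and dominated convergence, $\kappa=2\int\sigma\,dJ$.

From $+1$ the walk returns to zero with probability $(1-p)/p$. From $-1$ it returns with probability $r/c$, which is the root less than one of

$$\phi=\frac{rp}c+\frac{c(1-p)}r\,\phi^2.$$

An excursion from zero therefore returns with probability $(1-p)/c$, and escapes with probability $(2p-1)/(2c)$. Hence

$$\sigma(p)=\frac{2p-1}{2(p-r)}.$$

The substitution $s^2=(1-p)/p$ now gives

$$\kappa=\int_c^1\frac{2p-1}{p-r}\,\frac{dp}{\sqrt{p(1-p)}}=4\arccos\sqrt c+\frac{2c-1}{\sqrt{c(1-c)}}\,\ln(2c-1).$$

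This holds for any number $N\ge2$ of runners, whereas $\Lambda=2N\arccos\sqrt c$.

For the usual two-way bet of eleven units to win ten, $c=11/21$. Then $\kappa\approx2.756$ and $\Lambda\approx3.046$. Both tend to the fair value $\pi$ as $c\to1/2$.
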